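# The Null Space Property for Multiple Measurement Vectors without Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Liu showed that, for a real matrix, a fixed support and $p\in(0,1]$, joint recovery by mixed $\ell_2/\ell_p$ minimization is characterized by the $\ell_p$ null space property for single vectors. We give a short, self-contained proof of their theorem for any number of measurement vectors. Their argument integrates over a sphere. Ours removes one column at a time, using only the first and second derivative tests at a minimum point. The gain is in the tools required: no measure, integral or rotation invariance is used.

## 1 Introduction

In the multiple measurement vector (MMV) problem of compressed sensing, one is given a real $m\times N$ matrix $A$ and an $m\times r$ matrix $B$ of measurements. The goal is to find a solution $X\in\mathbb R^{N\times r}$ of

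$$AX=B \tag{1}$$

with few nonzero rows. See [4] and [11] for applications. We write $|\cdot|$ for the Euclidean norm, $X_j$ for the $j$th row of $X$, and $N(A)$ for the null space of $A$. For $0<p\le1$, a standard method is to solve

$$\text{minimize}\quad \|X\|_{2,p}^p:=\sum_{j=1}^N|X_j|^p\quad\text{subject to}\quad AX=B. \tag{2}$$

We say that $X$ is *supported in* $S\subset\{1,\dots,N\}$ if $X_j=0$ for all $j\in S^c$. It is *uniquely recovered* if it is the only minimizer for the data $B=AX$.

For $r=1$, recovery of all vectors supported in $S$ is characterized by an inequality on $N(A)$, called the null space property (cf. [8]). In [1, Theorem 3.1], van den Berg and Friedlander gave a version for several measurement vectors.

**Theorem 1.1** *Replace the objective in (2) by $\sum_j\|X_j\|$, where $\|\cdot\|$ is a norm on $\mathbb R^r$. Every $X$ supported in $S$ is then uniquely recovered if and only if $\sum_{j\in S}\|U_j\|<\sum_{j\in S^c}\|U_j\|$ for every nonzero $U\in\mathbb R^{N\times r}$ with $AU=0$.*

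This condition appears to depend on $r$. Using convex polygons in the plane, Foucart and Gribonval [6] showed that for the Euclidean norm the cases $r=1$ and $r=2$ agree.

**Theorem 1.2** *For the Euclidean norm, the condition in Theorem 1.1 holds with $r=2$ if and only if it holds with $r=1$.*

They asked about $r\ge3$ and about $p<1$. Lai and Liu [10] answered both questions with the following theorem, which we reprove here.

**Theorem 1.3** *Let $A\in\mathbb R^{m\times N}$, $S\subset\{1,\dots,N\}$, $p\in(0,1]$ and $r\ge1$. The following are equivalent.*

*(a) Every $X\in\mathbb R^{N\times r}$ supported in $S$ is uniquely recovered by (2).*

*(b) Every nonzero $U\in\mathbb R^{N\times r}$ with $AU=0$ satisfies*
$$\sum_{j\in S}|U_j|^p<\sum_{j\in S^c}|U_j|^p. \tag{3}$$

*(c) Every nonzero $z\in N(A)$ satisfies*
$$\sum_{j\in S}|z_j|^p<\sum_{j\in S^c}|z_j|^p. \tag{4}$$

The substance is that (c) implies (b). The proof in [10] applies (4) to $z=U\xi$ and integrates in $\xi$, using the identity

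$$\int_{\mathbb S^{r-1}}|\langle v,\xi\rangle|^p\,d\xi=C_{p,r}|v|^p,\qquad C_{p,r}>0. \tag{5}$$

Averaging of this kind, over a sphere or against a Gaussian measure, is the classical method of Marcinkiewicz and Zygmund [12]. See [9] for its use in comparing real and complex operator norms. It gives the simplest earlier proof of Theorem 1.3 that we know, and it requires a measure in $r$ dimensions together with its invariance under rotations.

We neither use (5) nor prove a substitute integral formula. Instead we rescale one column of $U$, add multiples of it to the other columns, and minimize a slightly tilted version of the gap in (3). If that column were nonzero at the minimum, the first derivative test would make a certain sum negative, while the second derivative test would make the same sum nonnegative. So the column disappears, and induction on $r$ finishes the proof.

This replaces the two lemmas and the comparison theorem of [10] by one calculus lemma. It is shorter than the proof in [10], and more elementary than either form of averaging. We do not claim that it takes fewer lines than a compressed averaging argument in which (5) is taken for granted.

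Two ingredients are borrowed. Tilting a function to exclude interior minima is the textbook proof of the weak maximum principle (cf. [7, §3.1]). The derivative formulas below express the known fact that powers of the distance to a boundary point of a half-space solve Weinstein's equation [14], which is also the extension equation of [2]. Maximum principles have been applied to positive sums of inverse squared distances in [5]. We have not seen these ideas applied to Theorem 1.3, and we need no result from these works.

We prove Theorem 1.3 in §2. In §3 we deduce a known recovery condition for small $p$ and make two remarks on the method.

## 2 The Proof of Theorem 1.3

Put $\varepsilon_j=-1$ for $j\in S$ and $\varepsilon_j=1$ for $j\in S^c$. For a matrix $U$ with $N$ rows and any number of columns, let

$$D(U)=\sum_{j=1}^N\varepsilon_j|U_j|^p .$$

Then (3) reads $D(U)>0$, and (4) reads $D(z)>0$.

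The first part of the proof is the equivalence of (a) and (b), by the usual argument (cf. [1], [8], [10]). Assume (a), and let $U\ne0$ satisfy $AU=0$. Let $X$ agree with $U$ on the rows in $S$ and vanish elsewhere. Then $X-U\neq X$ and $A(X-U)=AX$, so

$$D(U)=\|X-U\|_{2,p}^p-\|X\|_{2,p}^p>0 .$$

Conversely, assume (b), and let $X$ be supported in $S$. Any other matrix with the same measurements is $X+U$ with $U\ne0$ and $AU=0$. For $j\in S$ we have $|X_j+U_j|^p\ge|X_j|^p-|U_j|^p$, because $p\le1$. For $j\in S^c$ we have $X_j=0$. Hence

$$\|X+U\|_{2,p}^p\ge\|X\|_{2,p}^p+D(U)>\|X\|_{2,p}^p .$$

The second part is the equivalence of (b) and (c). It rests on the following lemma, in which $e_r=(0,\dots,0,1)^T$.

**Lemma 2.1** *Let $r\ge2$, $p>0$ and $H=\{x\in\mathbb R^r:x_r=0\}$. Let $v_1,\dots,v_N\in H$, and let $w\in\mathbb R^N$ satisfy $D(w)>0$. If*
$$f(x)=\sum_{j=1}^N\varepsilon_j|v_j+w_jx|^p$$
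*is positive on $H$, then $f(e_r)>0$.*

**Proof.** As $|x|\to\infty$ we have $f(x)/|x|^p\to D(w)>0$, so $f(x)\to\infty$. Thus $f$ has a minimum value $2\delta>0$ on $H$, and

$$g(x)=f(x)+\delta x_r$$

attains its minimum over the half-space $x_r\ge0$.

On $x_r>0$ the function $g$ is smooth, since the terms with $w_j=0$ are constant and in the others $v_j+w_jx$ has last coordinate $w_jx_r\ne0$. For $y\in\mathbb R^r\setminus\{0\}$,

$$\partial_k|y|^p=p\,y_k|y|^{p-2},\qquad \sum_{k=1}^r\partial_k^2|y|^p=p(p+r-2)|y|^{p-2}.$$

Writing $T(x)=p\sum_{j:\,w_j\ne0}\varepsilon_jw_j^2\,|v_j+w_jx|^{p-2}$, we therefore have

$$\partial_rg=x_rT+\delta,\qquad \sum_{k=1}^r\partial_k^2g=(p+r-2)\,T. \tag{6}$$

At a minimum point with $x_r>0$, the first expression would vanish, giving $T<0$. The second would be nonnegative, giving $T\ge0$. So the minimum of $g$ is attained on $H$ and equals $2\delta$. In particular, $f(e_r)=g(e_r)-\delta\ge\delta>0$. ∎

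Now assume (c). We prove (b) for every $r$ by induction. Let $U\in\mathbb R^{N\times r}$ be nonzero with $AU=0$.

If $U$ has rank one, then $U=z\xi^T$ with $0\ne z\in N(A)$ and $\xi\ne0$, so $D(U)=|\xi|^pD(z)>0$. This includes the case $r=1$.

If $U$ has rank at least two, order its columns so that the last one, $w$, is nonzero. Then $D(w)>0$ by (c). Let $V=U-we_r^T$, whose rows lie in $H$, and put

$$f(x)=D(V+wx^T).$$

For $x\in H$, the matrix $V+wx^T$ has all its columns in $N(A)$, and its last column is zero. It is not the zero matrix, since it differs from $U$ by a matrix of rank one. Deleting the last column and applying the induction hypothesis gives $f(x)>0$. Lemma 2.1 now yields $D(U)=f(e_r)>0$.

Finally, (b) implies (c) by taking $U=[z,0,\dots,0]$. This completes the proof of Theorem 1.3. ∎

## 3 A Condition for Exact Recovery with Small $p$

Lai and Liu [10, Theorem 3.1] also showed that (2) recovers matrices with at most $s$ nonzero rows for small $p$, provided that the restricted isometry constant satisfies $\delta_{2s+1}<1$. Independence of any $2s$ columns is a weaker hypothesis and is known to suffice: see [3] for $r=1$ and [13, Theorem 3] for general $r$. We include a short derivation from Theorem 1.3.

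**Theorem 3.1** *Let $s$ be an integer with $1\le s\le N/2$, and suppose that any $2s$ columns of $A$ are linearly independent. There is $p_0\in(0,1]$, depending only on $A$ and $s$, such that for $0<p<p_0$ and all $r\ge1$, every $X\in\mathbb R^{N\times r}$ with at most $s$ nonzero rows is uniquely recovered by (2).*

**Proof.** We may assume $N(A)\ne\{0\}$. Each $z$ in the compact set $K=\{z\in N(A):\max_j|z_j|=1\}$ has at least $2s+1$ nonzero entries. The $(2s+1)$th largest of the numbers $|z_j|$ depends continuously on $z$, so it has a minimum $\kappa>0$ on $K$. For $z\in K$ and any set $S$ of at most $s$ indices,

$$\sum_{j\in S}|z_j|^p\le s,\qquad \sum_{j\in S^c}|z_j|^p\ge(s+1)\kappa^p .$$

For all sufficiently small $p$ we have $(s+1)\kappa^p>s$. Then (c) holds by homogeneity, and Theorem 1.3 applies. ∎

**Remark 3.1** The proof that (c) implies (b) works unchanged for every $p>0$ and arbitrary real weights $\varepsilon_j$. The restriction $p\le1$ was needed only to pass from (b) to (a).

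**Remark 3.2** For $r\ge2$ and $0<p\le1$, the integral in (5) cannot simply be replaced by a fixed finite average. Suppose that $|v|^p=\sum_{k=1}^n\lambda_k|\langle v,\xi_k\rangle|^p$ for all $v$, with $\lambda_k>0$ and $\xi_k\ne0$. Take second differences with step $t\xi_1$ at a nonzero $v$ orthogonal to $\xi_1$, and let $t\to0^+$. The left side gives $O(t^2)$. The right side gives $ct^p+O(t^2)$ with $c>0$, a contradiction.
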